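\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

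\title{A Short Analysis of Misspecified Phase Retrieval\\ with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the recovery guarantees of Liu, Wang and Liu for misspecified phase retrieval with a generative prior. Their algorithm runs projected power iterations and then projected gradient iterations. From $m$ Gaussian measurements, it estimates a signal in the range of an $L$-Lipschitz map $G:B^k(r)\to\calS^{n-1}$ with error $O(\sqrt{k\log(nLr)\cdot(\log m)/m})$. We observe that the gradient iteration is exactly a shifted power iteration with recentered observations. Both steps then follow from one concentration bound and one inequality for projections onto a subset of the sphere. Apart from elementary facts, the proof uses only the covering number of a Euclidean ball. It also gives a weaker initialization condition for the second step.
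\end{abstract}

\section{Introduction}

Phase retrieval (PR) asks for a signal $\bx\in\bbR^n$ from observations that carry no sign information, such as $y=|\ba^T\bx|$ or $y=(\ba^T\bx)^2$, possibly corrupted by noise. When the form of the observations is uncertain, a natural substitute is the single index model
\begin{equation}\label{eq:sim}
 y=f(\ba^T\bx),
\end{equation}
in which $\ba$ is standard Gaussian, $\|\bx\|_2=1$, and the link $f$ is unknown and may be random. Misspecified phase retrieval (MPR) is the problem of estimating $\bx$ under the condition $\Cov[y,(\ba^T\bx)^2]\ne0$.

Liu, Wang and Liu~\cite{LWL} considered MPR for signals in the range of a Lipschitz generative model, and introduced a two-step algorithm. They proved that its first step reaches a small error from any iterate that has constant positive correlation with $\bx$, and that its second step converges linearly to an error of the same order. Their argument uses nine lemmas. It imports a concentration inequality for sub-Weibull variables, a set-restricted eigenvalue condition, and the convergence theorem for the projected power method. It also splits the gradient update into several random terms, each with its own estimate and its own passage to a net.

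In this paper, we show that the update need not be split. For $b\in\bbR$, let
\begin{equation}\label{eq:Vb}
 \bV_b=\frac1m\sum_{i=1}^m(y_i-b)\big(\ba_i\ba_i^T-\bI_n\big).
\end{equation}
All of these matrices have the same rank-one mean. Moreover, every iteration of either step has the form
\begin{equation}\label{eq:shifted}
 \bu\ \longmapsto\ \calP_G\big((\bV_b+\alpha\bI_n)\bu\big)
\end{equation}
for some scalars $\alpha$ and $b$, where $\calP_G$ projects onto the range of the generative model. It is therefore enough to analyze~\eqref{eq:shifted} once.

\subsection{Related Work}

We describe the closest results, together with the origins of the techniques that we use.

\textbf{MPR and related two-step methods}: Sparse MPR was studied by Neykov, Wang and Liu~\cite{NWL} using convex programs, and by Yang et al.~\cite{YYF} using thresholded Wirtinger flow. The formula for the mean of $\bV_b$ is well known; see~\cite[Proposition~2.2]{YYF}. The algorithm and the guarantees considered here are due to~\cite{LWL}, and we know of no other proof of these guarantees. Chen, Ng and Liu~\cite{CNL} analyze a similar two-step method for quadratic systems with full-rank Gaussian matrices. The second step of~\cite{LWL} is also close to the truncated Rayleigh flow of Tan et al.~\cite{TWLZ}, and to its generative version due to Liu, Li and Chen~\cite{LLC}. The convergence theorem of~\cite{LLC} takes the concentration of the data matrices as a hypothesis. For the population matrices arising here, it also requires $\zeta\nu<1$ in the notation below, whereas~\cite{LWL} allows $\zeta\nu\in(\frac12,\frac32)$.

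\textbf{Projected power methods}: The use of a restricted norm of the noise matrix to analyze constrained power iterations appears in work of Yuan and Zhang~\cite{YZ}, Deshpande, Montanari and Richard~\cite{DMR}, and Yi and Neykov~\cite{YN}. A shift by a multiple of the identity is used in~\cite{DMR}. For generative priors, the projected power method is due to Liu et al.~\cite{GPCA}. The case $\alpha=b=0$ of our Lemma~\ref{lem:step} is essentially the rank-one case of their one-step bound~\cite[Lemma~2]{GPCA}.

\textbf{Concentration}: Mapping a net of the latent ball through the generative model goes back to Bora et al.~\cite{BJPD}. Applying Chernoff's method on the event that no observation is large is the classical truncation argument of Fuk and Nagaev~\cite{FN}, and a cutoff of order $\log m$ is already used in~\cite{LWL}. To avoid a truncation bias, we dominate the truncated exponential by an everywhere positive quadratic, in the spirit of Catoni~\cite{Cat}.

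\subsection{Contributions}

\begin{itemize}
 \item We prove Theorems~1 and~2 of~\cite{LWL} in full by reducing both steps to~\eqref{eq:shifted}. The probabilistic part is one Chernoff bound applied on one net. None of the imported results mentioned above is needed.

 \item The same proof gives somewhat more. The initialization condition for the second step is weaker, the dependence on all parameters is explicit, and the relation $n=\Omega(m)$ used in the proofs of~\cite{LWL} is not needed. We also cover the data-dependent step size that~\cite{LWL} uses in experiments but does not analyze.
\end{itemize}

\section{Problem Formulation}

This section fixes our notation and recalls the assumptions of~\cite{LWL}.

\subsection{Notation}

Vectors and matrices are set in boldface. The closed ball of radius $r$ in $\bbR^k$ is $B^k(r)$, the unit sphere of $\bbR^n$ is $\calS^{n-1}$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For a random variable $X$, we write $\|X\|_{\psi_1}=\sup_{p\ge1}p^{-1}(\bbE|X|^p)^{1/p}$. Logarithms are natural. The constants $C,C',C_0,C_1$, and those implied by $O(1/m)$, are absolute.

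\subsection{Setup}

The following assumptions are in force throughout.
\begin{itemize}
 \item The generative model $G:B^k(r)\to\calS^{n-1}$ is $L$-Lipschitz, and the signal $\bx$ is a fixed element of $\Range(G)$.

 \item The data $(\ba_i,y_i)$, $1\le i\le m$, are independent copies of a pair $(\ba,y)$ obeying~\eqref{eq:sim}, where $\ba\sim\calN(\mathbf 0,\bI_n)$ and any randomness in $f$ is independent of $\ba$.

 \item We have $K_y:=\|y\|_{\psi_1}<\infty$ and $\nu:=\Cov[y,(\ba^T\bx)^2]>0$. By the Cauchy--Schwarz inequality, $\nu\le 2K_y\cdot\sqrt2\le3K_y$.

 \item Projections are exact: $\calP_G(\bs)$ is a point of $\Range(G)$ nearest to $\bs$, with ties broken arbitrarily.
\end{itemize}
Since $\Range(G)$ lies in the unit sphere, the points nearest to $\bs$ are the maximizers of $\bw^T\bs$ over $\bw\in\Range(G)$. In particular, they do not change when $\bs$ is multiplied by a positive scalar.

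We abbreviate
\begin{equation}
 D=k\log(nLr),\qquad \eps=\sqrt{\frac{D\log m}{m}}.
\end{equation}
As is implicit in rates of this form, both logarithms are taken to be at least one; that is, $nLr\ge e$ and $m\ge3$.

\section{Algorithm}

We now recall the two steps of~\cite[Algorithm~1]{LWL} and put them in the form~\eqref{eq:shifted}. Let $\bar y=\frac1m\sum_i y_i$.
\begin{enumerate}
 \item Starting from a vector $\bw^{(0)}$, the first step iterates
 \begin{equation}
  \bw^{(t+1)}=\calP_G\big(\bV_0\bw^{(t)}\big).
 \end{equation}

 \item Starting from the output $\bx^{(0)}\in\Range(G)$ of the first step, and given a step size $\zeta>0$, the second step iterates
 \begin{align}
  \hat\nu^{(t)}&=\frac1m\sum_{i=1}^m(y_i-\bar y)\big(\ba_i^T\bx^{(t)}\big)^2,\label{eq:nuhat}\\
  \bx^{(t+1)}&=\calP_G\Big(\bx^{(t)}-\frac\zeta m\sum_{i=1}^m\big(\hat\nu^{(t)}-(y_i-\bar y)\big)\big(\ba_i^T\bx^{(t)}\big)\ba_i\Big).\label{eq:update}
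 \end{align}
\end{enumerate}
The first step is~\eqref{eq:shifted} with $\alpha=b=0$. For the second, note that
\[
 \frac1m\sum_{i=1}^m(y_i-b)\ba_i\ba_i^T=\bV_b+(\bar y-b)\bI_n .
\]
We use this with $b=\bar y$ in~\eqref{eq:nuhat} and with $b=\bar y+\hat\nu^{(t)}$ in~\eqref{eq:update}, and divide the argument of $\calP_G$ by $\zeta$. The result is
\begin{equation}\label{eq:identity}
 \hat\nu^{(t)}=\big(\bx^{(t)}\big)^T\bV_{\bar y}\,\bx^{(t)},\qquad
 \bx^{(t+1)}=\calP_G\big((\bV_{b_t}+\alpha_t\bI_n)\bx^{(t)}\big),
\end{equation}
where $b_t=\bar y+\hat\nu^{(t)}$ and $\alpha_t=1/\zeta-\hat\nu^{(t)}$.

\section{Theoretical Results}

We begin with the guarantee for the first step, which is~\cite[Theorem~1]{LWL}. Its proof is in Appendix~\ref{app:first}.

\begin{theorem}\label{thm:first}
Let $c_0\in(0,\frac12]$, and let $m\ge C'c_0^{-2}(K_y/\nu)^2D\log m$. With probability $1-O(1/m)$, if $\bx^T\bw^{(t_0)}\ge c_0$ for some $t_0\ge1$, then
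\begin{equation}
 \big\|\bw^{(t)}-\bx\big\|_2\le\frac{CK_y}{\nu c_0}\sqrt{\frac{k\log(nLr)\cdot\log m}{m}}\qquad\text{for all }t>t_0.
\end{equation}
\end{theorem}

The main result concerns the second step. It contains~\cite[Theorem~2]{LWL}, and its proof is in Appendix~\ref{app:second}.

\begin{theorem}\label{thm:second}
Let $\beta\in(0,1)$, let $m\ge C'\beta^{-3}(K_y/\nu)^2D\log m$, and set
\[
 R=\frac{CK_y}{\nu\beta}\sqrt{\frac{k\log(nLr)\cdot\log m}{m}}.
\]
With probability $1-O(1/m)$, the following holds for all $\zeta>0$ and $\bx^{(0)}\in\Range(G)$ such that
\begin{equation}\label{eq:cond}
 2|1-\zeta\nu|+2\zeta\nu\big\|\bx^{(0)}-\bx\big\|_2^2\le1-\beta.
\end{equation}
There is an integer $0\le T_0\le\beta^{-1}\log\frac{m}{D\log m}$ such that $\|\bx^{(t)}-\bx\|_2$ is strictly decreasing for $0\le t\le T_0$, and
\begin{align}
 \big\|\bx^{(t)}-\bx\big\|_2&<(1-\beta)^t\big\|\bx^{(0)}-\bx\big\|_2+R&&\text{for all }t\le T_0,\label{eq:linear}\\
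 \big\|\bx^{(t)}-\bx\big\|_2&\le R&&\text{for all }t\ge T_0.\label{eq:final}
\end{align}
\end{theorem}

\begin{remark}
The hypothesis of~\cite[Theorem~2]{LWL} is
\[
 2|1-\zeta\nu|+5\zeta\nu\big\|\bx^{(0)}-\bx\big\|_2+\beta_1=1-\beta_2
\]
for positive constants $\beta_1,\beta_2$. Since $\|\bx^{(0)}-\bx\|_2\le2$, it implies~\eqref{eq:cond} with $\beta=\beta_2$. For $\zeta=1/\nu$, the admissible initial radius grows from $1/5$ to $1/\sqrt2$. In~\cite{LWL}, the parameters $\nu$, $K_y$, $c_0$ and $\beta_2$ are fixed constants, and the dependence on $\nu$ is absorbed into $C$. Under that convention, our sample sizes, error bounds, iteration count and probabilities are the ones stated there.
\end{remark}

\begin{remark}
As in the proof in~\cite{LWL}, $T_0$ is the first time at which the error is at most $R$. The statement in~\cite{LWL} calls $T_0$ positive, which it is unless $\bx^{(0)}$ already meets the final bound. In that case $T_0=0$ has to be allowed, since, for instance, the error cannot decrease from $\bx^{(0)}=\bx$.
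\end{remark}

Because $\nu$ is unknown, the experiments of~\cite{LWL} use the step size $1/\hat\nu^{(t)}$ in iteration $t$. This is exactly the choice that makes the shift $\alpha_t$ in~\eqref{eq:identity} vanish, so the second step then inherits the guarantee of the first.

\begin{corollary}\label{cor:adaptive}
Let $c_0\in(0,\frac12]$, let $m\ge C'c_0^{-4}(K_y/\nu)^2D\log m$, and take $\zeta=1/\hat\nu^{(t)}$ in~\eqref{eq:update}. With probability $1-O(1/m)$, if $\bx^T\bx^{(0)}\ge c_0$, then $\|\bx^{(t)}-\bx\|_2\le CK_y\eps/(\nu c_0)$ for all $t\ge1$.
\end{corollary}

\section{Conclusion and Future Work}

Both steps of the algorithm of~\cite{LWL} are shifted projected power iterations for matrices with a common rank-one mean, and this yields one short analysis of the two. Like~\cite{LWL}, we assume Gaussian sensing vectors, exact projections and a correlated initial vector, and it would be of interest to relax these assumptions. In addition, our bounds for the two steps have the same order, so they do not explain the empirical advantage of the second step reported in~\cite{LWL}. The identity~\eqref{eq:identity} suggests studying how recentering the observations affects the constants.

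\appendix

\section{Auxiliary Results}

This appendix contains all of the probability in the paper: a scalar tail bound, followed by its application to the matrices $\bV_b$.

\subsection{General Auxiliary Results}

We use the volumetric bound that, for every $\theta>0$, the ball $B^k(r)$ contains a $\theta$-net of itself with at most $(1+2r/\theta)^k$ points~\cite[Corollary~4.2.13]{Ver}. In the next lemma, $Y$ and $Z$ may depend on each other arbitrarily.

\begin{lemma}\label{lem:chernoff}
Let $(Y_i,Z_i)$, $1\le i\le m$, be independent copies of a pair $(Y,Z)$ with $\|Y\|_{\psi_1}\le1$ and $\bbE e^{|Z|/3}\le3$. Then $\bbE[Y^2Z^2]\le C_0$, and for all $s,\tau>0$ and $0<\lambda\le1/(8\tau)$,
\[
 \bbP\Big(\frac1m\sum_{i=1}^mY_iZ_i-\bbE[YZ]>s\ \text{ and }\ \max_i|Y_i|\le\tau\Big)\le e^{-m\lambda(s-C_0\lambda)}.
\]
\end{lemma}

\begin{proof}
Let $X=YZ$. Since $z^4e^{|z|/4}$ is at most a constant times $e^{|z|/3}$, the Cauchy--Schwarz inequality gives
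\[
 \bbE\big[X^2e^{|Z|/8}\big]\le\big(\bbE[Y^4]\big)^{1/2}\big(\bbE[Z^4e^{|Z|/4}]\big)^{1/2}\le C_0 .
\]
Moreover, we have the pointwise bound
\[
 \mathbf 1_{\{|Y|\le\tau\}}\,e^{\lambda X}\le1+\lambda X+\lambda^2X^2e^{|Z|/8}.
\]
When $|Y|\le\tau$, this follows from $e^z\le1+z+z^2e^{|z|}$ and $|\lambda X|\le|Z|/8$. When $|Y|>\tau$, it follows from $0\le1+z+z^2$. Hence $\bbE[\mathbf 1_{\{|Y|\le\tau\}}e^{\lambda X}]\le\exp(\lambda\bbE[X]+C_0\lambda^2)$. Markov's inequality for $\prod_i\mathbf 1_{\{|Y_i|\le\tau\}}e^{\lambda Y_iZ_i}$ finishes the proof.
\end{proof}

\subsection{Auxiliary Results for Our Setup}

We test the matrices $\bV_b$ against the possible iterates and their normalized errors. These form the following subset of the unit ball:
\[
 \calT=\Range(G)\cup\Big\{\frac{\bw-\bx}{\max\{\|\bw-\bx\|_2,\eps\}}:\ \bw\in\Range(G)\Big\}.
\]

\begin{lemma}\label{lem:event}
There is an absolute constant $C_1\ge3$ such that, if $\eps\le1$ and $\eta:=C_1K_y\eps$, then the event
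\[
 \calE:\qquad|\bar y|\le2K_y,\qquad\big|\bv^T(\bV_b-\nu\bx\bx^T)\bu\big|\le\eta\quad\text{for all }\bu,\bv\in\calT\text{ and }|b|\le6K_y
\]
has probability $1-O(1/m)$.
\end{lemma}

\begin{proof}
By scaling, assume $K_y=1$. As $|\bbE[y]|\le1$ and $\bbE[y^2]\le4$, Chebyshev's inequality gives $\bbP(|\bar y|>2)\le4/m$.

Let $g=\ba^T\bx$. The vector $\ba-g\bx\sim\calN(\mathbf 0,\bI_n-\bx\bx^T)$ is independent of $(g,y)$, so
\[
 \bbE\big[y(\ba\ba^T-\bI_n)\big]=\bbE\big[y(g^2-1)\big]\bx\bx^T=\nu\bx\bx^T .
\]
Thus $\bE:=\bV_0-\nu\bx\bx^T$ is centered. It suffices to show that $|\bv^T\bE\bu|\le C\eps$ on $\calT\times\calT$ with probability $1-O(1/m)$. Indeed, the argument does not use $\nu>0$, so it also applies to the constant link $y\equiv1$, and gives the same bound for $\frac1m\sum_i(\ba_i\ba_i^T-\bI_n)$. Subtracting $b$ times this matrix from $\bE$ gives $\bV_b-\nu\bx\bx^T$.

\underline{The net}: Let $H=D\min\{\log m,1/\eps\}$. From $m^{-1/2}\le\eps\le1$ and $D/\eps\ge\sqrt{m/\log m}\ge\frac12\log m$, we get
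\[
 H\ge\max\big\{D,\ D\log(1/\eps),\ \tfrac12\log m\big\}.
\]
The vector $\bs/\max\{\|\bs\|_2,\eps\}$ is the projection of $\bs/\eps$ onto the unit ball, so it is a $(1/\eps)$-Lipschitz function of $\bs$. Hence $\calT$ is a union of two $(L/\eps)$-Lipschitz images of $B^k(r)$. The volumetric bound with $\theta=\eps^2/(nL)$ gives an $(\eps/n)$-net $M\subseteq\calT$ with
\[
 |M|\le2\big(3nLr/\eps^2\big)^k\le e^{3D+2D\log(1/\eps)}\le e^{5H}.
\]

\underline{Points of the net}: For $\bu,\bv$ in the unit ball, let $Z=\bv^T(\ba\ba^T-\bI_n)\bu$. Then $|Z|\le1+\frac12(\ba^T\bu)^2+\frac12(\ba^T\bv)^2$, so the Cauchy--Schwarz inequality gives $\bbE e^{|Z|/3}\le e^{1/3}\,\bbE e^{g^2/3}=e^{1/3}\sqrt3\le3$. We apply Lemma~\ref{lem:chernoff} to $(y,\pm Z)$ with
\[
 \tau=6\log m,\qquad\lambda=\frac{H}{48m\eps}=\frac1{48}\min\Big\{\eps,\frac1{\log m}\Big\},\qquad s=(C_0+576)\eps,
\]
for which $m\lambda(s-C_0\lambda)\ge12H$. Markov's inequality with the moment $p=2\log m$ gives $\bbP(|y|>\tau)\le(p/\tau)^p\le m^{-2}$. Therefore
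\[
 \bbP\Big(\max_{\bu,\bv\in M}|\bv^T\bE\bu|>s\Big)\le\bbP\Big(\max_i|y_i|>\tau\Big)+2|M|^2e^{-12H}\le\frac1m+2e^{-2H}\le\frac3m .
\]

\underline{The remaining points}: Taking $\bu,\bv$ to be coordinate vectors, the first assertion of Lemma~\ref{lem:chernoff} shows that each entry of $\bE$ has variance at most $C_0/m$. By Markov's inequality, $\|\bE\|_{\mathrm F}\le n$ with probability at least $1-C_0/m$. In that case, replacing $\bu,\bv\in\calT$ by their nearest points in $M$ changes $\bv^T\bE\bu$ by at most $2\eps$. Thus $|\bv^T\bE\bu|\le s+2\eps$ on $\calT\times\calT$ with probability at least $1-(C_0+3)/m$.
\end{proof}

Since $\nu\le3K_y$, we have $\eps\le\eta/\nu$, and each of our sample size conditions gives $\eps\le1$ when $C'$ is large. From now on we work on $\calE$. All remaining arguments are deterministic, so the iterates and the scalars $\alpha,b$ may depend on the data.

\section{Proof of Theorem~\ref{thm:first} (Guarantees for the First Step)}\label{app:first}

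\subsection{A Useful Lemma for Theorem~\ref{thm:first}}

The following bound for one iteration of~\eqref{eq:shifted} serves both steps.

\begin{lemma}\label{lem:step}
Let $\bu\in\Range(G)$, $\alpha\in\bbR$, $|b|\le6K_y$, and $\bw=\calP_G((\bV_b+\alpha\bI_n)\bu)$. Then either $\|\bw-\bx\|_2\le\eps$, or
\begin{equation}\label{eq:step}
 (\alpha+\nu\,\bx^T\bu)\,\|\bw-\bx\|_2\le2|\alpha|\,\|\bu-\bx\|_2+2\eta.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\|\bw-\bx\|_2>\eps$, so that $\bv=(\bw-\bx)/\|\bw-\bx\|_2$ belongs to $\calT$. Among the points of $\Range(G)$, which include $\bx$, the point $\bw$ has the largest inner product with $(\bV_b+\alpha\bI_n)\bu$. Hence
\[
 0\le\bv^T(\bV_b+\alpha\bI_n)\bu=(\alpha+\nu\,\bx^T\bu)\,\bv^T\bx+\alpha\,\bv^T(\bu-\bx)+\bv^T(\bV_b-\nu\bx\bx^T)\bu .
\]
Since $\bw$ and $\bx$ are unit vectors, $\bv^T\bx=-\frac12\|\bw-\bx\|_2$. The last two terms are at most $|\alpha|\,\|\bu-\bx\|_2$ and $\eta$, respectively.
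\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

The sample size condition gives $2\eta/(\nu c_0)\le1$. Suppose that $t\ge1$ and $\bx^T\bw^{(t)}\ge c_0$. Since $\bw^{(t)}\in\Range(G)$, Lemma~\ref{lem:step} with $\alpha=b=0$ gives
\[
 \big\|\bw^{(t+1)}-\bx\big\|_2\le\max\Big\{\eps,\frac{2\eta}{\nu c_0}\Big\}=\frac{2C_1K_y\eps}{\nu c_0}\le1 .
\]
It follows that $\bx^T\bw^{(t+1)}\ge\frac12\ge c_0$, and the theorem follows by induction from $t=t_0$.\qed

\section{Proof of Theorem~\ref{thm:second} (Guarantees for the Second Step)}\label{app:second}

We write $\delta_t=\|\bx^{(t)}-\bx\|_2$, $\gamma=\zeta\nu$, and $q(\delta)=2|1-\gamma|+2\gamma\delta^2$. Condition~\eqref{eq:cond} then reads $q(\delta_0)\le1-\beta$.

\subsection{A Useful Lemma for Theorem~\ref{thm:second}}

\begin{lemma}\label{lem:recursion}
If $\eta\le K_y$ and $\delta_t\le1$, then $\delta_{t+1}\le\max\{\eps,\ q(\delta_t)\delta_t+6\zeta\eta\}$.
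\end{lemma}

\begin{proof}
Let $\rho=\bx^T\bx^{(t)}$. The first identity in~\eqref{eq:identity} and the event $\calE$ give
\begin{equation}\label{eq:nubound}
 |\hat\nu^{(t)}-\nu\rho^2|\le\eta,\qquad\text{and hence}\qquad|b_t|\le2K_y+\nu+\eta\le6K_y .
\end{equation}
In particular, $\zeta\alpha_t$ is within $\zeta\eta$ of $1-\gamma\rho^2$. Since $\rho=1-\delta_t^2/2\in[0,1]$, we have $\rho\ge\rho^2$ and $1-\rho^2\le\delta_t^2$. Therefore
\[
 \zeta(\alpha_t+\nu\rho)\ge1-\zeta\eta,\qquad 2\zeta|\alpha_t|\le q(\delta_t)+2\zeta\eta .
\]
By the second identity in~\eqref{eq:identity}, Lemma~\ref{lem:step} applies. If $\delta_{t+1}>\eps$, then multiplying~\eqref{eq:step} by $\zeta$ gives $(1-\zeta\eta)\delta_{t+1}\le q(\delta_t)\delta_t+4\zeta\eta$. The claim follows because $\delta_{t+1}\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

Condition~\eqref{eq:cond} forces $\frac12<\gamma<\frac32$, and then $\delta_0<1$. Take $C=18C_1$, so that $R=18\eta/(\nu\beta)$. The sample size condition gives $R^2\le\beta/6$. Consequently $\eta\le\nu/18\le K_y$ and $\eps\le\beta R/18\le1/18$. We also have $6\zeta\eta\le9\eta/\nu=\beta R/2$. Lemma~\ref{lem:recursion} thus yields
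\begin{equation}\label{eq:recursion}
 \delta_{t+1}\le q(\delta_t)\delta_t+\beta R/2\qquad\text{whenever }\delta_t\le1 .
\end{equation}
Let $T_0=\inf\{t\ge0:\delta_t\le R\}$.

If $R<\delta_t\le\delta_0$, then $q(\delta_t)\le1-\beta$, and~\eqref{eq:recursion} gives
\[
 \delta_{t+1}-R/2\le(1-\beta)(\delta_t-R/2).
\]
By induction, the errors decrease strictly up to time $T_0$, and $\delta_t\le(1-\beta)^t\delta_0+R/2$ for $t\le T_0$. This proves~\eqref{eq:linear}. For $t<T_0$, it also gives $\eps\le R/2<e^{-\beta t}$. Hence
\[
 T_0\le1+\frac1\beta\log\frac1\eps\le\frac2\beta\log\frac1\eps=\frac1\beta\log\frac{m}{D\log m}.
\]

If $\delta_t\le R$, then $q(\delta_t)\le1-\beta+3R^2\le1-\beta/2$, and~\eqref{eq:recursion} gives $\delta_{t+1}\le R$. Induction from $t=T_0$ proves~\eqref{eq:final}.\qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}

The sample size condition gives $\eta<\nu c_0^2$, so $\eta\le K_y$ and $2\eta/(\nu c_0)\le1$. The bounds in~\eqref{eq:nubound} use only $\calE$ and $\eta\le K_y$. If $\bx^T\bx^{(t)}\ge c_0$, they give $\hat\nu^{(t)}>0$ and $|b_t|\le6K_y$. The step size is thus positive, and~\eqref{eq:identity} holds with $\alpha_t=0$. Lemma~\ref{lem:step} gives $\delta_{t+1}\le2\eta/(\nu c_0)\le1$, so $\bx^T\bx^{(t+1)}\ge\frac12\ge c_0$. The corollary follows by induction.\qed

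\end{document}
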